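# A Phase Transition in Optimal Carbon Allowance Purchasing at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the free boundary of the carbon emission control problem of Chen, Dong, Huang and Liang when the horizon $t$ is long. In this model a company abates at quadratic cost and buys allowances irreversibly. The price is a geometric Brownian motion, independent of the emissions, with volatility $\sigma$ and a drift $\mu$ that exceeds the discount rate $r>0$. We prove that there is a phase transition at $\mu-r=\sigma^2/2$. Put $\gamma=\sigma/\sqrt{2(\mu-r)}$. At a fixed price, the excess emission that triggers a purchase is asymptotic to a constant times $e^{rt}$, $\sqrt t\,e^{rt}$ or $t^{3\gamma/2}e^{(r+(\mu-r)(\gamma-1)^2)t}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. The first two constants are explicit. For a company that starts at the threshold and acts optimally, the expected share of its excess that it abates tends to $(1-\gamma^2)^+$. We also give a purchase criterion for large $t$ that is sharp up to a constant factor, uniformly over all prices and emission levels.

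## 1. Introduction

A company in an emissions trading scheme can comply by abating or by buying allowances. If allowances are expected to appreciate faster than money, it has a reason to buy early. If they cannot be resold, it has a reason to wait. The company needs to know at what level of excess emissions it should buy, and the regulator wants to know how much abatement will result.

Stochastic control models for this choice were developed by Guo and Liang [12] and by Huang, Liang and Dong [14], among others. Carmona et al. [8] showed that equilibrium allowance prices lead to equations of Burgers type. Aïd, Cannerozzi and Ferrari [1] use singular control to model a market stability reserve. For related investment problems with several factors, Jeon et al. [15] study the regularity of the free boundaries.

Recently, Chen, Dong, Huang and Liang [9] allowed abatement and purchases at all times, with a random price. They proved existence and uniqueness for the resulting variational inequality. Its free boundary is a surface $x=x^*(s,t)$, where $x$ is the excess emission, $s$ the price and $t$ the time remaining. They computed this surface numerically. Their estimates give
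$$-Ct\le x^*(s,t)\le C(1+s)e^{Ct}$$
for some large $C$, which does not determine its sign. We know of no sharper result.

In this paper we determine the surface for large $t$, under the assumptions of [9]. Let $\lambda=\mu-r>0$ and $\gamma=\sigma/\sqrt{2\lambda}$, and let $ma^2/2$ be the cost of abating at rate $a$. Theorem 3.4 shows that $x^*(s,t)\sim s\Lambda(t)$ for each fixed $s$, where
$$
\Lambda(t)=\frac{e^{rt}}{m}\times
\begin{cases}
\dfrac1{r(1-\gamma^2)},&\gamma<1,\\[2mm]
\dfrac{\sqrt{\pi\lambda t}}{r},&\gamma=1,\\[2mm]
K_*\,t^{3\gamma/2}e^{\lambda(\gamma-1)^2t},&\gamma>1,
\end{cases}\tag{1.1}
$$
and $K_*>0$ depends only on $\mu,r,\sigma$. The numerical example of [9] lies exactly at the critical value $\gamma=1$.

Theorem 3.5 gives the optimal cost and the limit law of total abatement for a company whose excess is of the order of the threshold. Such a company abates a positive random share of its excess if $\gamma<1$, and a vanishing share if $\gamma\ge1$. For $\gamma\le1$, buying at new minima of the discounted price is asymptotically optimal.

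Theorem 4.3 treats all prices at once. It decides between buying and waiting from one explicit Gaussian integral, up to a constant factor. It implies that below a price of order $\sqrt t/\Lambda(t)$ the company buys even while it holds spare allowances. In that region the surface has a flat part, an elliptic part and, if $\gamma<1$, a parabolic part. Each part has its own logarithmic correction.

The starting point is that abatement acts on the marginal cost as a killing rate, which is at most $r/(e^{rt}-1)$ whatever the price. This bound is integrable at infinity. So abatement shapes the solution near expiry, and farther from expiry the solution follows an obstacle problem of Fisher–KPP type in the plane.

The one-dimensional version of that obstacle problem was studied by Berestycki, Brunet and Derrida [4] and by Berestycki, Brunet and Penington [5]. Its sharp asymptotics are due to Berestycki, Penington and Tough [6], and we use their theorem in Section 3. Section 4 adapts the barrier method of Bramson [7] and Gärtner [11] to data that are neither planar nor compactly supported; see Hamel and Rossi [13] for other data of this kind. Three regimes also occur for the Burgers–FKPP equation [2]. The constant $1/(1-\gamma^2)$ is an option multiple in the sense of Dixit and Pindyck [10]. The condition $\lambda>\sigma^2/2$ has a counterpart in the perpetual stock loans of Xia and Zhou [21].

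Section 2 recalls the model and proves the basic estimates. Section 3 treats the threshold and the optimal strategies, and Section 4 the whole surface. Section 5 evaluates the formulas for the parameters of [9].

## 2. Preliminaries

### 2.1. Problem Formulation

Let $W$ and $Z$ be independent Brownian motions. A strategy consists of an adapted abatement rate $a\ge0$ and an adapted, nondecreasing, right-continuous purchase process $b$ with $b_{0-}=0$. The price and the excess emission satisfy
$$dS_\theta=S_\theta(\mu\,d\theta+\sigma\,dW_\theta),\qquad dX_\theta=-a_\theta\,d\theta-db_\theta+\nu\,dZ_\theta,$$
with $S_0=s$ and $X_{0-}=x$. The cost over a horizon of length $t$ is
$$J=\mathbb E\Big[e^{-rt}S_tX_t^++\int_{[0,t]}e^{-r\theta}S_\theta\,db_\theta+\int_0^te^{-r\theta}\frac m2a_\theta^2\,d\theta\Big],$$
and $p(x,s,t)$ is its infimum. As in [9], we assume throughout that $\sigma,\nu,m>0$ and $\mu>r>0$.

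**Notation.** The positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on the coefficients. We write $f\asymp g$ if $cg\le f\le Cg$. The standard normal distribution function is $\varphi$. Set
$$k(t)=\frac r{e^{rt}-1},\qquad D_\theta=\frac{e^{-r\theta}S_\theta}{s},\qquad \underline D_\theta=\inf_{\theta'\le\theta}D_{\theta'}.$$
Then
$$k'=-rk-k^2,\qquad \int_0^te^{r\theta}d\theta=\frac1{k(t)},\qquad \exp\Big(-\int_t^\infty k\Big)=1-e^{-rt}.\tag{2.1}$$
Itô's formula is used in Krylov's form for Sobolev functions [16].

### 2.2. HJB Variational Inequality

Let $y=\log s$ and
$$\mathcal L=\partial_t-\frac{\nu^2}2\partial_{xx}-\frac{\sigma^2}2\partial_{yy}-\Big(\mu+\frac{\sigma^2}2\Big)\partial_y-\lambda .$$
We take the following facts from [9, Sections 3 and 4]. There is a function $v(x,y,t)$ on $\mathbb R^2\times(0,\infty)$, in $W^{2,1}_{n,\mathrm{loc}}$ for every $n<\infty$, such that $v_x\ge0$ and
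$$\max\Big\{\mathcal Lv+\frac{e^y}mvv_x,\ v-1\Big\}=0\ \text{ a.e.},\qquad 0\le v\le e^{\lambda t}\varphi\Big(\frac x{\nu\sqrt t}\Big).\tag{2.2}$$
As $t\to0$, $v-\varphi(x/(\nu\sqrt t))\to0$, uniformly in $x$ and locally uniformly in $y$. The purchase region is $\{v=1\}=\{x\ge x^*(e^y,t)\}$, with $x^*$ finite.

Put $\alpha=e^yv/m$ and $q=\alpha_x$. The derivatives of $v$ vanish a.e. on $\{v=1\}$, so
$$\mathcal Lv+qv=-\lambda\mathbf 1_{\{v=1\}}\quad\text{a.e.}\tag{2.3}$$

### 2.3. Basic Properties of the Value Function

The two bounds in the first lemma do not depend on the price.

**Lemma 2.1.** *We have $0\le q\le k(t)$ and*
$$\alpha(x,y,t)\le A(x,t):=-\nu^2\partial_x\log\varphi\Big(-\frac x{\nu\sqrt t}\Big).$$

*Proof.* Let $\mathcal G=\frac{\nu^2}2\partial_{xx}+\frac{\sigma^2}2\partial_{yy}+(\mu-\frac{\sigma^2}2)\partial_y-\alpha\partial_x$. By (2.3), $\alpha_t-\mathcal G\alpha+r\alpha\le0$, with equality in the open set $\{v<1\}$. In that set $v$ is smooth, and differentiation gives
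$$q_t-\mathcal Gq+rq+q^2=0.\tag{2.4}$$
Moreover, $q$ is continuous and vanishes on $\{v=1\}$.

We prove the first bound, which is of Oleinik type, with a barrier of Keller–Osserman type. The function $\chi_R(x)=\sum_\pm[(R\pm x)^{-2}+(R\pm x)^{-1}]$ satisfies $|\chi_R'|+|\chi_R''|\le6\chi_R^2$ on $(-R,R)$. On $\{|x|<R,\ |y|<R',\ t>\varepsilon\}$ we have $\alpha\le e^{R'}/m$. Hence
$$\bar q=k(t-\varepsilon)+C_1\chi_R(x)+C_2\chi_{R'}(y)$$
is a supersolution of (2.4) there, with $C_1$ independent of $R$, and $C_2$ independent of $R$ and $R'$. It is infinite on the parabolic boundary. A positive maximum of $q-\bar q$ over a bounded time interval would lie in $\{v<1\}$, which (2.4) excludes. Let $R\to\infty$, then $R'\to\infty$, then $\varepsilon\to0$.

By the Hopf–Cole transformation, $A_t+AA_x=\frac{\nu^2}2A_{xx}$. Also $A_x\ge0$ and $A\ge x^+/t$. For $\delta>0$, the difference $E=\alpha-A(x+\delta,t)$ satisfies
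$$E_t-\mathcal GE+A_x(x+\delta,t)E\le0,\qquad E^+\le e^y/m.$$
Itô's formula for the diffusion generated by $\mathcal G$ gives
$$E(x,y,t)\le\mathbb E\sup_{x'}E^+(x',\log S_{t-\varepsilon},\varepsilon).$$
The supremum tends to $0$ as $\varepsilon\to0$, locally uniformly in the second variable. Indeed, (2.2) applies for $x'\le-\delta/2$, and $A(x'+\delta,\varepsilon)\ge\delta/(2\varepsilon)$ otherwise. Dominated convergence gives $E\le0$. Let $\delta\to0$. ∎

The verification theorem in [9] assumes that an optimal reflecting strategy exists. The next lemma does not need this.

**Lemma 2.2.** *We have $p(x,s,t)=s\int_{-\infty}^xv(x',\log s,t)\,dx'$. In particular, $p(0,s,t)\le m\nu^2\log2$.*

*Proof.* Let $u=\int_{-\infty}^xv\,dx'$. By (2.2), $(x-x^*)^+\le u\le C(1+x^+)$ on bounded time intervals, and $u\to x^+$ locally uniformly as $t\to0$. Integrating (2.3) in $x$ gives
$$\mathcal Lu+\frac{e^y}{2m}v^2=-\lambda(x-x^*)^+$$
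in distributions. Hence $u\in W^{2,1}_{n,\mathrm{loc}}$ for all $n$.

Suppose $db=\dot b\,d\theta$ and $a+\dot b\le C(1+S)$. Itô's formula yields
$$J=su+\mathbb E\int_0^te^{-r\theta}\Big[\frac m2(a-\alpha)^2+S(1-v)\dot b+\lambda S(X-x^*)^+\Big]d\theta,\tag{2.5}$$
where $\alpha,v,x^*$ are evaluated at the current state and time $t-\theta$. Localization is justified because $X\le x+\nu Z$.

Such strategies suffice in the definition of $p$. Indeed, one may truncate $a$ and $b$, and then replace $b_\theta$ by its average over $[\theta-\varepsilon,\theta]$. Each unit is then bought, or settled at expiry, at most $\varepsilon$ later. Thus (2.5) gives $p\ge su$.

Conversely, use the feedback $a=\alpha$, $\dot b=n\mathbf 1_{\{v=1\}}$. The state equation has a strong solution by [20]. Since $(X-x^*)^+\le C(1+|x|+|Z|)\mathbf 1_{\{v=1\}}$, (2.5) bounds $J$ uniformly in $n$. Hence $\mathbb E\int_0^te^{-r\theta}S\mathbf 1_{\{v=1\}}d\theta=O(1/n)$. By (2.5) and the Cauchy–Schwarz inequality, $J=su+O(n^{-1/2})$.

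Finally, $p(0,s,t)\le m\int_{-\infty}^0A\,dx=m\nu^2\log 2$. ∎

**Lemma 2.3.** *Fix $t_0>0$. There is a continuous nondecreasing function $F:(0,\infty)\to(0,1]$, depending only on $t_0,\mu,r,\sigma$, with $F(\infty)=1$ and $F(w)\sim k(t_0)w$ as $w\to0$, such that*
$$\lim_{x\to\infty}\ \sup_{s>0}\Big|\frac{v(x,\log s,t_0)}{F(mx/s)}-1\Big|=0.\tag{2.6}$$
*Moreover, with constants depending also on $t_0$,*
$$c\min\Big\{1,\frac xs\Big\}\mathbf 1_{\{x\ge C\}}\le v(x,\log s,t_0)\le C\min\Big\{1,\frac{1+x^+}s\Big\}e^{-(x^-)^2/(2\nu^2t_0)}.\tag{2.7}$$

*Proof.* Write $k=k(t_0)$, $w=mx/s$ and $g_s(w)=ms^{-2}p(x,s,t_0)$. By (2.2) and Lemmas 2.1 and 2.2,
$$g_s'=v,\qquad 0\le g_s''\le k,\qquad g_s'(0)\le C/s,\qquad g_s(0)\le C\min\{s^{-1},s^{-2}\}.$$
Setting $\nu=0$ changes the cost of each strategy by at most $Cs$. After rescaling the controls by $s/m$, this gives $|g_s-g|\le C/s$, where $g$ is the value function for $\nu=0$ and $s=m=1$. By the bound on $g_s''$, we have $g\in C^1$, and $g_s'\to F:=g'$ uniformly as $s\to\infty$.

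Let $M$ be a martingale adapted to $W$, with $0\le M\le sD$ on $[0,t_0]$. We have $e^{-r\theta}ma^2/2\ge Ma-e^{r\theta}M^2/(2m)$ and $\mathbb E[M_{t_0}Z_{t_0}]=0$. Bounding the discounted price from below by $M$ therefore gives
$$p(x,s,t_0)\ge xM_0-\frac1{2m}\mathbb E\int_0^{t_0}e^{r\theta}M_\theta^2\,d\theta.\tag{2.8}$$

The choice $M_\theta=se^{-\lambda\theta}D_\theta$ gives $g_s(w)\ge w-C$. By convexity, for $x>0$,
$$1\ge g_s'(w)\ge1-C/w-C/x.\tag{2.9}$$

The choice $M_\theta=\mathbb E[\min\{mkx,s\underline D_{t_0}\}\mid\mathscr F_\theta]$ gives
$$g_s(w)\ge\tfrac k2w^2(1-\epsilon(w)),\qquad \epsilon(w)=2\,\mathbb E\big(1-\underline D_{t_0}/(kw)\big)^+ .$$
Here $\epsilon(w)\to0$ as $w\to0$. Suppose $g_s'(w)=(1-\delta)kw$ with $\delta\ge0$. On $[0,w]$ we have $g_s'(w')\le g_s'(0)+\min\{kw',g_s'(w)\}$, so
$$g_s(w)\le g_s(0)+wg_s'(0)+\tfrac k2w^2(1-\delta^2).$$
Hence $\delta^2\le\epsilon(w)+C/x$ for $x\ge1$. Since also $g_s'(w)\le kw+C/s$, we obtain
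$$|g_s'(w)/(kw)-1|\le\sqrt{\epsilon(w)+C/x}\qquad(x\ge1).\tag{2.10}$$

Letting $s\to\infty$ in (2.9) and (2.10) gives the stated properties of $F$. These two inequalities also give (2.6) for large and for small $w$. For $w$ in a compact subset of $(0,\infty)$, we have $s\to\infty$, and the uniform convergence of $g_s'$ applies.

The lower bound in (2.7) follows from (2.6). The upper bound follows from (2.2) and $v\le mA/s$. ∎

## 3. Asymptotics of the Purchase Threshold

### 3.1. The Reduced Obstacle Problem

Set
$$\tau=2\lambda t,\qquad \xi=\frac{\sqrt{2\lambda}}\nu\,x,\qquad \eta=\frac{y+(\mu+\sigma^2/2)t}\gamma,\qquad z=(\xi,\eta),$$
and write $V(z,\tau)=v(x,y,t)$. Then (2.3) becomes
$$V_\tau-\tfrac12\Delta V-\tfrac12V=-\frac q{2\lambda}V-\tfrac12\mathbf 1_{\{V=1\}}.\tag{3.1}$$
Let $B$ be a standard planar Brownian motion. For continuous $f:\mathbb R^2\to[0,1]$ define
$$U_Tf(z)=\inf_\rho\mathbb E\big[e^{\rho/2}\mathbf 1_{\{\rho<T\}}+e^{T/2}f(z+B_T)\mathbf 1_{\{\rho\ge T\}}\big],$$
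where $\rho$ ranges over stopping times. Directly from the definition, $0\le U_Tf\le1$, and for $0\le\delta\le1$,
$$U_T(\delta f)\ge\delta\,U_Tf,\qquad U_Tf(z)-U_Tg(z)\le e^{T/2}\,\mathbb E(f-g)^+(z+B_T).\tag{3.2}$$

**Lemma 3.1.** *Let $0<t_0<t$, $f=V(\cdot,2\lambda t_0)$ and $T=2\lambda(t-t_0)$. Then*
$$(1-e^{-rt_0})\,U_Tf\le V(\cdot,\tau)\le U_Tf.$$

*Proof.* By (3.1), $e^{u/2}V(z+B_u,\tau-u)$ is a bounded submartingale for $u\in[0,T]$. Since $V\le1$, this gives the upper bound. After multiplication by $\exp(-\int_0^u q/(2\lambda))$, the process is a martingale until it first meets $\{V=1\}$. By Lemma 2.1 and (2.1), this factor is at least $1-e^{-rt_0}$. Stopping at that hitting time gives the lower bound. ∎

The next lemma is the usual nondegeneracy argument for obstacle problems.

**Lemma 3.2.** *Suppose that $V\ge\delta$ and $k\le\lambda/2$ on the cylinder $\{|z'-z|\le R,\ \tau-R\le\tau'\le\tau\}$. If $1-\delta<\frac\delta{12}\min\{R,R^2\}$, then $V(z,\tau)=1$.*

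*Proof.* Where $V<1$ in the cylinder, $V_\tau-\frac12\Delta V\ge\delta/4$. So $1-V-\frac\delta{12}(|z'-z|^2+\tau-\tau')$ is a subsolution of the heat equation there. It is nonpositive on $\{V=1\}$ and on the parabolic boundary, hence also at $(z,\tau)$. ∎

Define $\Psi(w)=0$ for $w\le0$, $\Psi(w)=1$ for $w\ge1$, and for $0<w<1$,
$$\Psi(w)=\begin{cases}\dfrac{w-\gamma^2w^{1/\gamma^2}}{1-\gamma^2},&\gamma<1,\\[2mm] w^{1/\gamma}\big(1-\gamma^{-1}\log w\big),&\gamma\ge1.\end{cases}$$
We quote [6, Theorems 1.2, 1.3 and 1.7, and Remark 1.5]. Our time and space variables are $2$ and $\sqrt2$ times theirs.

**Theorem 3.3** (Berestycki, Penington and Tough). *Let $f:\mathbb R\to[0,1]$ be continuous and nonincreasing, with $f(-\infty)=1$ and $f(\zeta)\sim A_0e^{-\gamma\zeta}$ as $\zeta\to\infty$, where $A_0>0$. Let $\mathsf u$, with initial value $f$, be the classical solution of $\mathsf u_T=\frac12\mathsf u_{\zeta\zeta}+\frac12\mathsf u$ to the right of a free boundary, with $\mathsf u=1$ to its left and $\mathsf u_\zeta=0$ on it. Then, as $T\to\infty$,*
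$$\sup_\zeta\big|\mathsf u(\zeta,T)-\Psi(e^{-\gamma(\zeta-L(T))})\big|\to0,$$
*where, for a real constant $c(f)$,*
$$L(T)=\begin{cases}\frac{1+\gamma^2}{2\gamma}T+\frac1\gamma\log\big(A_0(1-\gamma^2)\big),&\gamma<1,\\[1mm] T+\log\big(A_0\sqrt{2/(\pi T)}\big),&\gamma=1,\\[1mm] T-\frac32\log T+c(f),&\gamma>1.\end{cases}$$

By [5], $\mathsf u$ is the limit as $n\to\infty$ of the solutions of $\mathsf u_T=\frac12\mathsf u_{\zeta\zeta}+\frac12(\mathsf u-\mathsf u^n)$. It therefore has the submartingale property used in Lemma 3.1, and it has the martingale property up to the free boundary. Hence $\mathsf u(\cdot,T)=U_Tf$ when $f$ is viewed as a function of the second coordinate in the plane.

### 3.2. The Limit of the Marginal Cost

**Theorem 3.4.** *There is $K_*=K_*(\mu,r,\sigma)>0$ such that the following holds, with $\Lambda$ as in (1.1). Let $t\to\infty$, with $s$ fixed or, more generally, varying so that $s\Lambda(t)/t\to\infty$. Then*
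$$\frac{x^*(s,t)}{s\Lambda(t)}\to1,\qquad \sup_{x\in\mathbb R}\Big|\frac{p_x(x,s,t)}s-\Psi\Big(\frac x{s\Lambda(t)}\Big)\Big|\to0.$$

*Proof.* **Step 1.** Provisionally take $K_*=1$. Consider a sequence as in the statement, along which $x/(s\Lambda(t))\to w\in(0,\infty)$. Then $x/t\to\infty$.

Fix $t_0$, take $F$ from Lemma 2.3, and set $T=2\lambda(t-t_0)$,
$$f(\zeta)=F\big(e^{(\mu+\sigma^2/2)t_0-\gamma\zeta}\big),\qquad A_0=k(t_0)e^{(\mu+\sigma^2/2)t_0}.$$
On the strip $|\xi'-\xi|\le2\tau$ we have $\xi'/\xi\to1$ uniformly. The function $\log f$ is uniformly continuous. So (2.6) gives
$$\frac{V(\xi',\eta',2\lambda t_0)}{f(\eta'-\gamma^{-1}\log(mx))}\to1$$
uniformly on the strip, for all $\eta'\in\mathbb R$. By (3.2), values outside the strip affect $U_T$ at $z$ by at most $2e^{-3\tau/2}$. Hence
$$U_T[V(\cdot,2\lambda t_0)](z)=\mathsf u(\zeta,T)+o(1),\qquad \zeta=\eta-\gamma^{-1}\log(mx).$$

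Now $e^{-\gamma\zeta}=(mx/s)e^{-(\mu+\sigma^2/2)t}$ and $\mu+\sigma^2/2=r+\lambda(1+\gamma^2)$. Substituting $L(T)$, we find
$$e^{-\gamma(\zeta-L(T))}\to\Gamma(t_0)\,w.$$
If $\gamma\le1$, then $\Gamma(t_0)=k(t_0)e^{rt_0}/r=(1-e^{-rt_0})^{-1}$. If $\gamma>1$, then $\Gamma(t_0)$ is a positive number depending only on $t_0,\mu,r,\sigma$. Lemma 3.1 and Theorem 3.3 give
$$(1-e^{-rt_0})\Psi(\Gamma(t_0)w)\le\liminf v\le\limsup v\le\Psi(\Gamma(t_0)w).\tag{3.3}$$

**Step 2.** If $\gamma\le1$, then $\Gamma(t_0)\to1$ as $t_0\to\infty$. If $\gamma>1$, apply (3.3) for two values $t_0,t_1$, with $w=1/\Gamma(t_0)$. This gives
$$\Psi\big(\Gamma(t_1)/\Gamma(t_0)\big)\ge1-e^{-rt_0},$$
and the same holds with $t_0$ and $t_1$ exchanged. Since $\Psi$ is strictly increasing on $[0,1]$, the function $\log\Gamma$ is Cauchy at infinity. We now choose $K_*=1/\Gamma(\infty)$, which makes the limit of $\Gamma$ equal to $1$.

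Letting $t_0\to\infty$ in (3.3) gives $v\to\Psi(w)$. The convergence is uniform in $x$, because $v$ is monotone in $x$ with values in $[0,1]$ and $\Psi$ is a continuous distribution function. By Lemma 2.2, $v=p_x/s$.

**Step 3.** If $w<1$, then $\Psi(w)<1$, so eventually $x^*>ws\Lambda$. Let $w>1$. On a cylinder of sufficiently small fixed radius about the corresponding point $(z,\tau)$, the ratio $x/(s\Lambda)$ eventually stays above $1$. By Step 2, $V\to1$ uniformly on this cylinder. Lemma 3.2 then gives $x^*\le ws\Lambda$ eventually. ∎

### 3.3. Cost and Total Abatement

Call a family of strategies, indexed by $t$, *asymptotically optimal* if $J/p\to1$ as $t\to\infty$. The process $\log D$ is a Brownian motion with drift $\lambda(1-\gamma^2)$ and volatility $\sigma$. Thus $\underline D_\infty=0$ if $\gamma\ge1$. If $\gamma<1$, then $\mathbb P(\underline D_\infty\le h)=h^{1/\gamma^2-1}$ for $h\in[0,1]$. In all cases $\mathbb E\underline D_\infty=(1-\gamma^2)^+$.

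**Theorem 3.5.** *Fix $s,w>0$, let $x=ws\Lambda(t)$, and let $t\to\infty$.*

1. *We have $p(x,s,t)\sim s^2\Lambda(t)\int_0^w\Psi$.*
2. *Suppose $\gamma\le1$. To the strategy*
$$b_\theta=s\Lambda(t)(w-\underline D_\theta)^+,\qquad a_\theta=k(t)e^{r\theta}s\Lambda(t)\,(w\wedge\underline D_\theta)\tag{3.4}$$
*add any strategy for initial excess $0$ that costs at most $m\nu^2$. The sum is asymptotically optimal.*
3. *For every $\gamma$ and every asymptotically optimal family,*
$$\frac1{s\Lambda(t)}\int_0^ta_\theta\,d\theta\to w\wedge\underline D_\infty\quad\text{in }L^2.$$
*In particular, for $w=1$ the expected share of the excess that is abated tends to $(1-\gamma^2)^+$.*

*Proof.* Part 1 follows by integrating Theorem 3.4 from $0$ to $x$, since $p(0,s,t)\le m\nu^2\log2$. The same bound shows that the auxiliary strategy in part 2 exists.

For (3.4) we have $b_t+\int_0^ta\ge x$, by (2.1) and the monotonicity of $\underline D$. So the terminal cost of the sum is at most that of the auxiliary strategy. The purchase and abatement costs of (3.4), divided by $s^2\Lambda$, add up to
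$$(w-1)^++\tfrac12\mathbb E\big[(w\wedge1)^2-(w\wedge\underline D_t)^2\big]+\frac{mk\Lambda}2\int_0^tke^{r\theta}\,\mathbb E(w\wedge\underline D_\theta)^2\,d\theta,$$
where $k=k(t)$. The probability measure $ke^{r\theta}d\theta$ decays exponentially away from $\theta=t$. It is enough to compute the limit for $w\le1$.

If $\gamma<1$, then $mk\Lambda\to(1-\gamma^2)^{-1}$, and the limit is
$$\tfrac12w^2+\frac{\gamma^2}{2(1-\gamma^2)}\mathbb E(w\wedge\underline D_\infty)^2.$$
If $\gamma=1$, then $mk\Lambda\sim\sqrt{\pi\lambda t}$, and $-\log\underline D_\theta$ has density $(\pi\lambda\theta)^{-1/2}e^{-h^2/(4\lambda\theta)}$ on $h>0$. The limit is then
$$\tfrac12w^2+\tfrac12\int_0^\infty(w\wedge e^{-h})^2dh.$$
Both expressions vanish at $w=0$ and have derivative $\Psi(w)$. By the Cauchy–Schwarz inequality, adding the auxiliary strategy increases the cost by $O(\sqrt\Lambda)$. This proves part 2.

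For part 3 we use, for any process $a$,
$$\mathbb E\Big(\int_0^ta\,d\theta\Big)^2\le\frac1{k(t)}\mathbb E\int_0^te^{-r\theta}a^2d\theta.\tag{3.5}$$
If $\gamma\ge1$, then $k\Lambda\to\infty$, so the right side is $O(\Lambda/k)=o(\Lambda^2)$.

Let $\gamma<1$, and take two asymptotically optimal families, with rates $a,a'$ and costs $J,J'$. Their average costs at least $p$, so
$$\frac m8\,\mathbb E\int_0^te^{-r\theta}(a-a')^2d\theta\le\frac{J+J'}2-p=o(\Lambda).$$
By (3.5), their total abatements differ by $o(\Lambda)$ in $L^2$. The family in part 2 has the stated limit, since (3.5) shows that its auxiliary part is negligible. ∎

## 4. Location of the Free Boundary Surface

At very low prices the emission noise can no longer be neglected, and the problem is two-dimensional.

### 4.1. Estimates for the Reduced Problem

In this subsection $T$ is large, and constants do not depend on $T$, $f$ or $z$. For $u\in[0,T]$ write
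$$\bar u=T-u,\qquad \langle u\rangle=1+\min\{u,\bar u\},\qquad \omega(u)=\langle u\rangle^{1/3}-1.$$
By concavity, $\min\{u,\bar u\}T^{-1}\log T\le C\omega(u)$. If $\beta$ is a Brownian bridge from $0$ to $0$ on $[0,T]$, then $\sup_u|\beta_u|/\langle u\rangle^{3/5}$ has a second moment bounded independently of $T$.

We need the following ballot estimates, of the kind introduced in [7]. The shift argument is modelled on Aurzada and Kramm [3].

**Lemma 4.1.** *Let $\beta$ be such a real bridge and let $K\ge0$. Let $l$ be affine, with endpoint values $l_0,l_1>0$. With constants depending only on $K$,*
$$\mathbb P\big(\beta+l>K\omega\text{ and }|\beta|\le C\langle\cdot\rangle^{3/5}\text{ on }[0,T]\big)\ge c\min\{1,l_0l_1/T\}.$$
*For any uniform grid of $[0,T]$ with mesh in $[\frac12,1]$,*
$$\mathbb P(\beta+l\ge-K\omega\text{ on the grid})\le C(1+l_0)(1+l_1)/T.$$

*Proof.* Let $P(K)=\mathbb P(\beta+l>K\omega\text{ on }[0,T])$, so that $P(0)=1-e^{-2l_0l_1/T}$.

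Conditioned to be positive, $\beta+l$ is the modulus of a three-dimensional bridge whose endpoints have moduli $l_0$ and $l_1$. So $\beta$ is then bounded above by the modulus of a centred three-dimensional bridge. By positive association [18], the conditioning can only increase the probability of $\{\beta\ge-C\langle\cdot\rangle^{3/5}\}$. Hence $E=\{\beta+l>0,\ |\beta|\le C\langle\cdot\rangle^{3/5}\}$ has probability at least $P(0)/2$ for large $C$.

The integrals $\int\omega'^2$ and $\int\langle u\rangle^{3/5}|d\omega'|$ are bounded. The Cameron–Martin density for a shift by $K\omega$ is therefore bounded below on $E$. This proves the first estimate, and shows that $P(K)\ge cP(0)$.

By log-concavity of Gaussian measure [19], $P(K)P(-K)\le P(0)^2$. Thus $P(-K)\le Cl_0l_1/T$. Now condition on grid values that satisfy $\beta+l\ge-K\omega$. The probability that $\beta+l+K+1>-(K+1)\omega$ everywhere is then at least
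$$\prod_I\big(1-e^{-2(1+\min_I\omega)^2}\big)\ge c,$$
where $I$ ranges over the grid intervals. The second estimate follows. ∎

Let $\Theta(w)=w\log(e/w)$ on $[0,1]$ and $\Theta(w)=1$ for $w\ge1$. This function is concave and nondecreasing. For $j\in\mathbb Z^2$ let $Q_j=j+[0,1)^2$, $f_j=\int_{Q_j}f$ and $\ell_j=\log(e/f_j)$. Omitting cells with $f_j=0$, define
$$h_j=\frac{f_j}T\,e^{T/2-|z-j|^2/(2T)},\qquad H_j=\frac{\ell_jh_j}T,\qquad H(z,T)=\sum_jH_j.$$
Cells with $|j-z|>2T$ or $\ell_j>2T$ contribute $O(e^{-T})$, both to $H$ and to $e^{T/2}\mathbb Ef(z+B_T)$. For the other cells, bounded displacements change the Gaussian factor by a bounded ratio. In particular, for $T\ge T(R)$,
$$H(z',T')\le C(R)\big(H(z,T)+e^{-T}\big)\quad\text{if }|z-z'|+|T-T'|\le R.\tag{4.1}$$

**Lemma 4.2.** *For large $T$ and continuous $f:\mathbb R^2\to[0,1]$,*
$$c\min\{1,H(z,T)\}-e^{-T/2}\le U_Tf(z)\le C\,\Theta(H(z,T))+Ce^{-T}.$$

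*Proof.* Translate the plane and the lattice so that $z=0$, and write $H=H(0,T)$. For a cell $j$ put
$$n=\frac jT,\qquad g_j=\ell_j-\frac T2(1-|n|^2),\qquad Y_u=un-B_u,\qquad N_u=\frac{\ell_ju}T+n\cdot Y_u.$$
Then $h_j=e^{1-g_j}/T$ and
$$\frac u2-\frac{|B_u|^2}{2u}=N_u-\frac uTg_j-\frac{|Y_u|^2}{2u}.\tag{4.2}$$
If $H\le1$, then $h_j\le T$. Consequently
$$g_j\ge-2\log T,\qquad\text{and}\quad \ell_j\ge T/4\ \text{ whenever }|n|<\tfrac12.\tag{4.3}$$

**Step 1. A stopping rule.** For the upper bound we may assume $0<H\le1$. Put $L=\min\{\log(e/H),T\}$. Call $j$ *active* if $\frac12\le|n|\le2$ and $g_j\le L+\log T$.

The inactive cells contribute at most $C(H+e^{-T})$ to $e^{T/2}\mathbb Ef(B_T)$. Indeed, those with $|n|<\frac12$ have $h_j\le4H_j$. Those with $|n|\le2$ and $g_j>L+\log T$ number $O(T^2)$, and each has $h_j\le e^{1-L}T^{-2}$.

Use the grid of mesh $T/\lceil T\rceil$. Let $\rho_*$ be the first grid time $u\le T/2$ with $|B_u|\ge u+L+\omega(u)$. Then
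$$\mathbb E[e^{\rho_*/2};\rho_*<\infty]\le\sum_ue^{-L-\omega(u)}\le C(H+e^{-T}).$$
For active $j$, let $B^\perp$ be the component of $B$ orthogonal to $n$, and set
$$R_u=N_u+\frac{\bar u}Tg_j,\qquad \Pi_u=\frac{|B_u^\perp|}{1+\bar u}.$$
Let $\rho_j$ be the first grid time in $(T/2,T)$ with $R_u\le-\omega(u)-\Pi_u$. We stop at the minimum of $\rho_*$ and all the $\rho_j$.

**Step 2. The upper bound.** We claim that, for each grid time $u_1\in(T/2,T]$,
$$\mathbb P(\rho_*\wedge\rho_j\ge u_1\mid B_{u_1})\le\frac{CL}T(1+R_{u_1}^+)(1+\bar u_1+\Pi_{u_1})^2.\tag{4.4}$$
Suppose the event occurs. At grid times $u\le T/2$, the inequality $|n|^2-|n|\ge(|n|^2-1)/2$ and (4.3) give
$$N_u\ge ug_j/T-2L-2\omega(u)\ge-2L-C\omega(u).$$
At grid times in $(T/2,u_1)$ we have $N_u\ge-L\bar u/T-\Pi_u-C\omega(u)$. Hence, at all grid times before $u_1$,
$$N_u+4L\bar u/T\ge-C\omega(u)-\Pi^*,\qquad \Pi^*=\sup_{T/2\le u\le u_1}\Pi_u.$$

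Condition on $B_{u_1}$ and on the path $B^\perp$. The left side is then an affine function plus $|n|$ times a bridge. It starts at $4L$ and ends below $R_{u_1}^++C\bar u_1$. Also, $\omega$ exceeds its analogue for $[0,u_1]$ by at most $\bar u_1$. Lemma 4.1 gives the bound (4.4) with $\Pi^*$ in place of $\Pi_{u_1}$. Finally,
$$\Pi^*\le\Pi_{u_1}+\sup_u\frac{|\beta_u|}{1+u_1-u}$$
for a bridge $\beta$ independent of $B_{u_1}$. Averaging over this bridge proves (4.4).

If $B_T\in Q_j$, then $R_T\le\ell_j+3$ and $\Pi_T\le2$. By (4.4), the terminal cost from $Q_j$ is at most $CLH_j$.

Now let $u_1<T$. By (4.2), $e^{u_1/2}$ times the density of $B_{u_1}$ is at most $Ch_je^{R_{u_1}}$. Integrate in the coordinates $(R_{u_1},\pm\Pi_{u_1})$, whose Jacobian is $(1+\bar u_1)/|n|$. This gives
$$e^{u_1/2}\,\mathbb P(\rho_j=u_1,\ \rho_*=\infty)\le\frac{CLh_j}T(1+\bar u_1)^3e^{-\omega(u_1)}.$$
The sum over $u_1$ is at most $CLH_j$. Summing over $j$ proves the upper bound.

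**Step 3. Good cells and paths.** For the lower bound we may assume $H\ge e^{-T/2}$. Let $\varepsilon$ be a small absolute constant, fixed below. By concavity and continuity of $\Theta$, we can multiply $f$ by a factor at most $\varepsilon$ so that $H$ becomes $\varepsilon\min\{1,H\}$. This can only decrease $U_Tf$. So it suffices to prove $U_Tf(0)\ge cH$ when
$$f\le\varepsilon,\qquad \varepsilon e^{-T/2}\le H\le\varepsilon.$$

Call $j$ *good* if
$$|j|\le2T,\qquad \ell_j\le2T,\qquad H_j\ge HT^{-3},\qquad \sum_i(1+|i-j|)^{-3}H_i\le C_0H_j.$$
The cells that fail one of the first three conditions contribute $o(H)$ to $H$. Those that fail the last contribute at most $CH/C_0$, as one sees by summing the reverse inequality over $j$. Fix $C_0$ so that the good cells carry at least $H/2$. For a good cell, $g_j\le\log(1/H)+C\log T$.

For $K>0$ and good $j$, let $E_j$ be the event that $B_T\in Q_j$ and, for all $u$,
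$$|Y_u|\le C(K)\langle u\rangle^{3/5},\qquad N_u\ge\frac{\ell_ju}{2T}+K\omega(u)-C(K).\tag{4.5}$$
Given $B_T\in Q_j$, the process $Y$ is within distance $2$ of a centred bridge. For suitable constants $C(K)$, the conditional probability of (4.5) is at least $c(K)\ell_j/T$. For $|n|\ge\frac12$, this follows from Lemma 4.1 in the direction $n$, with $2K$, $l_0=1$ and $l_1=\ell_j/4$. For $|n|<\frac12$, the first inequality in (4.5) implies the second, by (4.3).

**Step 4. The lower bound.** We show that $U_{\bar u}f(B_u)\le\frac12$ for all $u<T$ on $E_j$. We use the identity, valid for $z'\in\mathbb R^2$,
$$\frac{|z'|^2}{2T}-\frac{|z'-B_u|^2}{2\bar u}=\frac{|B_u|^2}{2u}-\frac u{2\bar uT}\Big|z'-j+\frac TuY_u\Big|^2.\tag{4.6}$$
For $u\ge1$, (4.5) gives $|Y_u|^2/(2u)\le C(K)\langle u\rangle^{1/5}\le\omega(u)+C'(K)$.

Let $1\le u\le T/2$. Then $ug_j/T\le\frac12\log(1/H)+C\omega(u)$. If $K$ is large, (4.2), (4.5) and (4.6) give
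$$H(B_u,\bar u)\le4H\exp\Big(\frac uTg_j-N_u+\frac{|Y_u|^2}{2u}\Big)\le C(K)\sqrt\varepsilon.$$
For $u\le1$ the last bound follows from (4.1). By the upper bound, $U_{\bar u}f(B_u)\le C(K)\varepsilon^{1/4}$ for $u\le T/2$.

Let $T/2\le u\le T-1$. Here we use $U_{\bar u}f(z'')\le e^{\bar u/2}\mathbb Ef(z''+B_{\bar u})$. The contribution of $Q_i$ to $e^{T/2}\mathbb Ef(B_T)$ is at most $Ch_ie^{2|i-j|/T}$. Since $j$ is good,
$$h_i\le TH_i\le C_0(1+|i-j|)^3\ell_jh_j.$$
By (4.6), these contributions are summed against a Gaussian weight of width at most $C\sqrt{\bar u}$, centred within $C(K)\langle u\rangle$ of $j$. Hence, for large $K$,
$$U_{\bar u}f(B_u)\le C(K)\,\ell_j\langle u\rangle^5\exp\Big(-\frac{\bar u}Tg_j-N_u+\frac{|Y_u|^2}{2u}\Big)\le C'(K)\,\ell_je^{-\ell_j/4},$$
where we used (4.3) and (4.5). Note that $\ell_j\ge\log(1/\varepsilon)$. Lastly, $U_{\bar u}f\le2\varepsilon$ for $\bar u\le1$.

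Choose $K$ large and then $\varepsilon$ small. This proves the bound $\frac12$. The first time at which $U_{\bar u}f(B_u)=1$ is an optimal stopping time [17, Section 2.2], and on $E_j$ it does not occur before $T$. Therefore
$$U_Tf(0)\ge\sum_{j\text{ good}}e^{T/2}\,\mathbb E[f(B_T);E_j]\ge c\sum_{j\text{ good}}H_j\ge cH/2.\qquad∎$$

### 4.2. The Purchase Criterion

The following quantity involves only the uncontrolled processes:
$$I(x,s,t)=\frac{e^{-rt}}{s\,t}\,\mathbb E\Big[S_t\,\Theta\Big(\frac{(x+\nu Z_t)^+}{S_t}\Big)\Big].$$

**Theorem 4.3.** *There are constants $c,C,t_1$ such that, for all $t\ge t_1$, $x\in\mathbb R$ and $s>0$,*
$$c\min\{1,I\}-Ce^{-\lambda t}\le\frac{p_x(x,s,t)}s\le C\,\Theta(I)+Ce^{-\lambda t}.$$
*Moreover, $x\ge x^*(s,t)$ if $I\ge C$, and $x<x^*(s,t)$ if $I\le c$.*

*Proof.* Take $t_0=1/(2\lambda)$, $f=V(\cdot,1)$ and $T=\tau-1$. By Lemma 3.1, $V(\cdot,\tau)\asymp U_Tf$. Put $G(\xi,\eta)=\Theta(\xi^+e^{-\gamma\eta})$. The change of measure with density $e^{-\mu t}S_t/s$ gives
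$$I\asymp\tau^{-1}e^{\tau/2}\,\mathbb E\,G(z+B_\tau).\tag{4.7}$$

By (2.7), there is an integer $j_0$ such that $\Theta(f_{j+(j_0,0)})\ge c\sup_{Q_j}G$ for all $j$. For $w,w'\le1$ we have $\Theta(ww')\le\Theta(w)\Theta(w')$. So (2.7) also gives
$$\Theta(f_j)\le Ce^{-(j_1^-)^2/4}\inf_{Q_{(j_1^++1,\,j_2)}}G,\qquad j=(j_1,j_2).$$
For $|j-z|\le2T$, moving a cell by a distance $d$ changes its Gaussian factor by a ratio of at most $\exp(2d+d^2/(2T))$. With $d=1+j_1^-$, this is summable against $e^{-(j_1^-)^2/4}$. Hence
$$H(z,T)+e^{-\tau}\asymp I+e^{-\tau}.$$
Lemma 4.2 now gives the two-sided estimate, and with it the assertion for small $I$.

By the lower bound in Lemma 4.2, there is $\delta>0$ such that $V\ge\delta$ wherever $H\ge1$ and $\tau$ is large. Fix $R>12/\delta$. If $I$ exceeds a large enough constant, (4.1) shows that $H\ge1$ on the whole cylinder of radius $R$. Lemma 3.2 gives $V(z,\tau)=1$. ∎

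**Corollary 4.4.**

1. *There is $C$ such that, for large $t$,*
$$x^*(s,t)\le-\sqrt t\ \text{ if }s\le\frac{\sqrt t}{C\Lambda(t)},\qquad x^*(s,t)\asymp s\Lambda(t)\ \text{ if }s\ge\frac{C\sqrt t}{\Lambda(t)}.$$
2. *Fix $\kappa\in\mathbb R$ and let $s=\exp\big((\kappa\sigma\sqrt{2\lambda}-\mu-\sigma^2/2)t\big)$. Suppose that the entry $c_\kappa^2$ in the table below is positive, and take $c_\kappa>0$. Then, as $t\to\infty$,*
$$x^*(s,t)=-\nu\sqrt{2\lambda}\,c_\kappa t+\frac{\nu\,d_\kappa}{c_\kappa\sqrt{2\lambda}}\log t+O(1).$$

| | $\kappa\le0$ | $0<\kappa<\gamma$ | $\kappa=\gamma$ | $\kappa>\gamma$ |
|---|---|---|---|---|
| $c_\kappa^2$ | $1$ | $1-\kappa^2$ | $1-\gamma^2$ | $1+\gamma^2-2\gamma\kappa$ |
| $d_\kappa$ | $3/2$ | $2$ | $1$ | $1/2$ |

*Proof.* Let $\mathsf N$ be standard normal, and put $M(\eta)=\mathbb E\,\Theta(e^{-\gamma(\eta+\sqrt\tau\,\mathsf N)})$. With $\mathsf N'=\eta-\gamma\tau+\sqrt\tau\,\mathsf N$, completing the square gives
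$$M(\eta)=\varphi(-\eta/\sqrt\tau)+e^{-\gamma\eta+\gamma^2\tau/2}\,\mathbb E[1+\gamma\mathsf N';\ \mathsf N'>0].$$
So, for $\eta=\kappa\tau+O(\log\tau)$,
$$M(\eta)\asymp\begin{cases}1,&\kappa\le0,\\ \tau^{-1/2}e^{-\eta^2/(2\tau)},&0<\kappa<\gamma,\\ \tau^{1/2}e^{-\gamma\eta+\gamma^2\tau/2},&\kappa=\gamma,\\ \tau\,e^{-\gamma\eta+\gamma^2\tau/2},&\kappa>\gamma.\end{cases}\tag{4.8}$$

For part 1, let $x\ge-\sqrt t$ and $\hat x=x^++\sqrt t$. The variable $(x+\nu Z_t)^+$ has mean at most $C\hat x$, and it exceeds $\hat x$ with probability at least $c$. By concavity of $\Theta$,
$$I\asymp\tau^{-1}e^{\tau/2}M(\eta-\gamma^{-1}\log\hat x).$$
The right side is an increasing function of $w=\hat x/(s\Lambda(t))$. By (1.1) and (4.8), it is comparable to $w^{\min\{1,1/\gamma\}}$ for $|\log w|\le\log t$. Theorem 4.3 therefore gives $x\ge x^*$ if $w$ exceeds a large constant, and $x<x^*$ if $w$ is below a small one. Part 1 follows.

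In part 2 we have $\eta=\kappa\tau$. For $\xi=-c_\kappa\tau+O(\log\tau)$, the density of $\xi+\sqrt\tau\,\mathsf N$ at $h>0$ is
$$(2\pi\tau)^{-1/2}e^{-\xi^2/(2\tau)}e^{-|\xi|h/\tau-h^2/(2\tau)}.$$
Also, $\Theta(hw)/\Theta(w)$ lies between $\min\{1,h\}$ and $\max\{1,h\}$. Hence (4.7) and (4.8) give
$$I\asymp\tau^{-3/2}e^{\tau/2-\xi^2/(2\tau)}M(\kappa\tau)\asymp\tau^{-d_\kappa}\exp\Big(\frac{c_\kappa^2\tau}2-\frac{\xi^2}{2\tau}\Big).$$
At $\xi=-c_\kappa\tau+(d_\kappa/c_\kappa)\log\tau+h'$ with $|h'|\le\log\tau$, this is comparable to $e^{c_\kappa h'}$. Apply Theorem 4.3 with $h'$ a large positive or negative constant. ∎

## 5. Numerical Values

The example in [9] has $\mu=0.05$, $r=0.03$, $m=0.3$ and $\sigma=0.2$. The table evaluates (1.1) and Theorem 3.5 when only $\sigma$ is varied. The entries come from the limit formulas, and they are not claimed to be accurate at the horizon $t=1$ used in [9].

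| $\sigma$ | $\gamma$ | $\Lambda(t)$ | Limiting expected share abated at the threshold |
|---|---|---|---|
| 0.10 | 0.5 | $148.1\,e^{0.03t}$ | 0.75 |
| 0.15 | 0.75 | $254.0\,e^{0.03t}$ | 0.4375 |
| 0.20 | 1 | $27.85\,\sqrt t\,e^{0.03t}$ | 0 |
| 0.30 | 1.5 | $\text{const}\cdot t^{9/4}e^{0.035t}$ | 0 |
| 0.40 | 2 | $\text{const}\cdot t^{3}e^{0.05t}$ | 0 |

## 6. Concluding remarks

Over long horizons, the ratio $\gamma^2=\sigma^2/(2(\mu-r))$ decides how a company near the purchase threshold behaves. Below the critical value, it buys at new minima of the discounted price and abates the rest. At or above the critical value, the share it abates vanishes. The emission volatility $\nu$ does not affect the leading term of the threshold at a fixed price. At very low prices, it determines how large a reserve of allowances the company builds.

Some questions remain. The constant $K_*$ is obtained as a limit and has no formula here. Theorem 3.4 gives no rate of convergence, and Corollary 4.4(2) does not identify the bounded term. The assumption $r>0$ is essential to Lemma 3.1: for $r=0$ the bound on the killing rate becomes $1/t$, which is not integrable.

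## References

[1] R. Aïd, F. Cannerozzi and G. Ferrari, *A stationary mean-field model for carbon market stability reserve*, arXiv:2610.33132.

[2] J. An, C. Henderson and L. Ryzhik, *Pushed, pulled and pushmi-pullyu fronts of the Burgers-FKPP equation*, arXiv:2108.07861.

[3] F. Aurzada and T. Kramm, *First exit of Brownian motion from a one-sided moving boundary*, in High Dimensional Probability VI, Birkhäuser, 2013.

[4] J. Berestycki, É. Brunet and B. Derrida, *Exact solution and precise asymptotics of a Fisher–KPP type front*, J. Phys. A 51, 035204.

[5] J. Berestycki, É. Brunet and S. Penington, *Global existence for a free boundary problem of Fisher–KPP type*, Nonlinearity 32 (2019).

[6] J. Berestycki, S. Penington and O. Tough, *Convergence and front position for an FKPP-type free boundary problem*, arXiv:2511.23457.

[7] M. Bramson, *Convergence of solutions of the Kolmogorov equation to travelling waves*, Mem. Amer. Math. Soc. 44 (1983).

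[8] R. Carmona, F. Delarue, G.-E. Espinosa and N. Touzi, *Singular forward-backward stochastic differential equations and emissions derivatives*, Ann. Appl. Probab. 23 (2013).

[9] X. Chen, Y. Dong, W. Huang and J. Liang, *Optimal carbon emission control with allowances purchasing*, arXiv:2407.08477.

[10] A. Dixit and R. Pindyck, *Investment under Uncertainty*, Princeton University Press, 1994.

[11] J. Gärtner, *Location of wave fronts for the multi-dimensional K-P-P equation and Brownian first exit densities*, Math. Nachr. 105 (1982).

[12] H. Guo and J. Liang, *An optimal control model for reducing and trading of carbon emissions*, Physica A 446 (2016).

[13] F. Hamel and L. Rossi, *Spreading, flattening and logarithmic lag for reaction-diffusion equations in $\mathbb R^N$: old and new results*, arXiv:2307.03555.

[14] W. Huang, J. Liang and Y. Dong, *Optimal stochastic control problem for a carbon emission reduction process*, SIAM J. Appl. Math. 83 (2023).

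[15] J. Jeon, T. Kim, J. Park and A. M. Reppen, *Finite-horizon reversible investment under multi-factor dynamics*, arXiv:2609.36405.

[16] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[17] G. Peskir and A. Shiryaev, *Optimal Stopping and Free-Boundary Problems*, Birkhäuser, 2006.

[18] L. D. Pitt, *Positively correlated normal variables are associated*, Ann. Probab. 10 (1982).

[19] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973).

[20] A. Yu. Veretennikov, *On strong solutions and explicit formulas for solutions of stochastic integral equations*, Math. USSR-Sb. 39 (1981).

[21] J. Xia and X. Y. Zhou, *Stock loans*, Math. Finance 17 (2007).
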